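# What a Small Budget Buys: Nudging Short-Sighted Agents in Random Grid Worlds

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the payoff from environment design grows with the budget when the environment is random. An agent with bounded lookahead moves on the grid $\mathbb Z^m$, where rewards are redrawn at every step, and a principal spends an average of $b$ per step to change his moves. We prove that as $b\to0$ her gain per step has order $b^{1/3}$ on the line, $(b/\ln(1/b))^{1/4}$ in the plane, and $b^{1/4}$ in higher dimensions. These laws hold for every finite lookahead, for both action nudges and reward modification, and whether the two parties' rewards are equal, opposed or independent. For a myopic agent we find the exact leading constant in every dimension $m\ge2$. We also show that if his moves slip with any fixed probability in $(0,1)$, the gain from nudges falls to order $b^{1/2}$ in every dimension.

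## 1 Introduction

We consider a principal (she) who pays a short-sighted agent (he) to change his actions, and we ask what the first small part of her budget is worth. For example, a delivery platform may offer small bonuses to a courier who plans only a few stops ahead. It needs to know how the return on these bonuses scales before deciding how much to spend.

Yu and Ho [2022] formulate this kind of problem in a Markov decision process (MDP). Their principal either modifies the agent's rewards in advance or nudges him at decision time. They give algorithms for both problems and plot payoff against budget on randomly generated grid worlds, for several lookaheads and three relations between the parties' rewards. We ask what law such curves obey near zero budget. We answer the question for an unbounded grid whose rewards are refreshed over time.

A first guess is a square root. The agent's two best actions are within $u$ of each other at about a fraction $u$ of the steps. A budget of $u^2$ per step therefore changes about $u$ decisions per step, and each change seems to be worth a constant.

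This guess is wrong when moves are reliable. A nudge at a near tie puts the agent on a different route, and the two routes may collect different rewards for a long time before they merge. The principal does much better by paying only for the rare detours that are both long and lucky. Her gain is governed by how quickly routes merge, which depends on the dimension.

**Contributions.** Our results are the following.

- We determine the order of the gain in every dimension, for every agent with finite lookahead and for both design spaces (Theorem 2).
- For the myopic agent, we determine the leading constant in every dimension $m\ge2$ (Theorem 3).
- We show that random slips restore the square-root law for nudging the myopic agent (Theorem 4).

### 1.1 Related Work

The agent model and the design spaces are those of Yu and Ho [2022], who build on policy teaching [Zhang and Parkes, 2008]. Ben-Porat *et al.* [2024] give approximation schemes for budgeted reward shaping in stochastic trees and deterministic processes. Another line of work studies how hard it is to motivate present-biased agents [Kleinberg and Oren, 2014; Tang *et al.*, 2017; Albers and Kraft, 2019]. These results concern computation or worst-case instances. We know of no earlier result on the budget–payoff curve in a random environment.

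The closest mathematical work is on Bernoulli-exponential first passage percolation [Barraquand and Corwin, 2017; Barraquand and Rychnovsky, 2019; Vető, 2023]. In that exactly solvable model, a walker on the line has one free move and one costly move at each site, and a small drift has cubic cost. This is a precedent for our exponent $1/3$. The objective there is displacement. Ours is accumulated random reward, in any dimension and with dependent moves, and we use no exact formulas.

Sums of random rewards along coalescing walks, without control, underlie the Brownian castle of Cannizzaro and Hairer [2023]. Weakly branching coalescing walks converge to the Brownian net on the line [Sun and Swart, 2008]. In higher dimensions they behave like a branching process, with a logarithmic correction in the plane [Durrett and Zähle, 2007; Durrett *et al.*, 2016]. We borrow this last idea for the lower bound in Theorem 3 and prove the version we need.

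## 2 Problem Setting

**Decision-making environment.** A state, or *site*, is a pair $s=(x,t)$ with $x\in\mathbb Z^m$, $t\ge0$ and $x_1+\dots+x_m+t$ even. The sites with time $t$ form *layer* $t$. The $K=2m$ actions are the signed unit vectors, and action $a$ leads to $s+a=(x+a,t+1)$. The agent starts at $(0,0)$.

The agent's rewards $R^a(s,a)$ are independent and uniform on $[0,1]$. As in the simulations of Yu and Ho, we allow three cases for the principal's rewards:

- *Cooperative:* $R^p=R^a$.
- *Adversarial:* $R^p=1-R^a$.
- *Irrelevant:* $R^p$ is an independent copy of $R^a$.

The principal knows all rewards.

**Biased agent model.** Fix a lookahead $\tau\ge0$ and discount factors $d(0)=1$ and $d(1),\dots,d(\tau)\in[0,1]$. The perceived value $Q(s,a)$ is the maximum of $\sum_{j=0}^{\tau}d(j)R^a(s_j,a_j)$ over paths starting with $(s_0,a_0)=(s,a)$. Left alone, the agent takes the *default* action $\pi(s)=\arg\max_aQ(s,a)$ and then plans afresh. He is *myopic* if $\tau=0$. Let $\mu$ be the principal's long-run expected payoff per step under $\pi$, which exists by Appendix A.1.

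**Design space of the principal.** Ties are broken in the principal's favor.

- *Action nudge:* she obtains action $a$ at $s$ by paying $c(s,a)=Q(s,\pi(s))-Q(s,a)\in[0,\tau+1]$. The agent does not anticipate payments.
- *Reward modification:* she changes $R^a$ in advance and pays the $\ell_1$ norm of the change. The agent plans with the changed rewards.

Let $V_T(B)$ be her largest total payoff over $T$ steps with nudge budget $B$. Her *gain* at budget rate $b>0$ is

$$g(b)=\lim_{T\to\infty}\frac{\mathbb E V_T(bT)}{T}-\mu. \tag{1}$$

We let the agent look past time $T$. Truncating his lookahead there changes $V_T$ by at most $\tau$.

## 3 Problem Formulations and Results

We first replace the budget by a price $\lambda\ge0$ on spending. Define

$$\Gamma(\lambda)=\lim_{n\to\infty}\frac1n\,\mathbb E\max_{\text{paths}}\sum_{t<n}\big(R^p(s_t,a_t)-\lambda c(s_t,a_t)\big)-\mu. \tag{2}$$

All proofs are in Appendix A.

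**Lemma 1.** *The limits (1) and (2) exist, and $g(b)=\min_{\lambda\ge0}\{\Gamma(\lambda)+\lambda b\}$. The gain is unchanged if the principal may randomize and meet her budget in expectation.*

### 3.1 The order of the gain

**Theorem 2.** *For every finite lookahead, all discount factors as above, and each of the three reward cases, as $b\to0$,*

$$g(b)=\begin{cases}\Theta\big(b^{1/3}\big)&m=1,\\ \Theta\big((b/\ln(1/b))^{1/4}\big)&m=2,\\ \Theta\big(b^{1/4}\big)&m\ge3.\end{cases}$$

*The same bounds hold for reward modification, with the limit in (1) replaced by either $\liminf$ or $\limsup$.*

**Discussion.** The three cases come from one calculation. For $n\ge3$, set

$$k_n=\sqrt n\quad(m=1),\qquad k_n=\frac n{\ln n}\quad(m=2),\qquad k_n=n\quad(m\ge3).$$

Heuristically, two nearby default routes stay apart for $n$ steps with probability about $k_n/n$. In $n$ steps the agent meets about $nu$ near ties of width $u$. With $u=1/k_n$, about one of them opens a detour of length $n$, and its reward differs from the default by about $\sqrt n$. This suggests

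$$g\Big(\frac1{nk_n}\Big)=\Theta\Big(\frac1{\sqrt n}\Big), \tag{3}$$

which is equivalent to the stated laws. The main work is to show that nested detours of many lengths cannot do better, and to handle the dependence created by lookahead.

### 3.2 Exact constants for the myopic agent

For $\tau=0$, let $\sigma^2$ be the variance of $R^p(s,\pi(s))$. It equals $K/((K+1)^2(K+2))$ in the cooperative and adversarial cases and $1/12$ in the irrelevant case. Let $\rho_m$ be the probability that simple random walk on $\mathbb Z^m$ never returns to its start.

**Theorem 3.** *For the myopic agent, as $b\to0$,*

$$g(b)\sim4\sigma\Big(\frac{2\pi b}{3\ln(1/b)}\Big)^{1/4}\quad(m=2),\qquad g(b)\sim2\sigma\Big(\frac{4m^2\rho_m\,b}{2m-1}\Big)^{1/4}\quad(m\ge3).$$

For a myopic agent, inducing a given path costs the same in both design spaces, so the theorem also covers reward modification. It shows that a small budget can lower the rewards he collects from the environment by exactly as much as it can raise them, to leading order.

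### 3.3 Moves that slip

Now suppose that, with probability $p$, the agent moves in a uniformly random direction after collecting the reward of his chosen action. The simulations of Yu and Ho use $p=0.3$. The principal does not foresee slips. As in their linear program, she may randomize, and her budget must hold in expectation given the rewards.

**Theorem 4.** *For the myopic agent, every $m\ge1$ and every fixed $p\in(0,1)$, the gain from nudges is $\Theta(\sqrt b)$ as $b\to0$.*

## 4 Conclusion

With reliable moves, the dimension alone determines the order of the return on a small budget. The lookahead, the design space and the alignment of interests affect only the constants. We have not determined those constants for $m=1$ or for $\tau\ge1$. Our proofs also leave open slips with positive lookahead, and discount functions of unbounded support, such as hyperbolic discounting.

## A Proofs

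We write $|\cdot|$ for the $\ell_1$ norm. The constant $C$ may change from line to line. It and the constants implicit in $\lesssim,\gtrsim,\asymp$ depend only on the model unless stated otherwise.

### A.1 Preliminaries

A *walker* $X_t$ follows the default actions. The *cone* of $s$ consists of the sites reachable from $s$ in at most $\tau$ steps. The *view* at $s$ lists the rewards at the sites reachable in at most $\tau-1$ steps, relative to $s$. It is empty if $\tau=0$.

Let $\mathcal F_t$ be generated by the layers before $t+\tau$. A walker's position and view at time $t$ are $\mathcal F_t$-measurable. His action, reward and next view are functions of the cone, which consists of the view and some sites in the fresh layer $t+\tau$. The views therefore form a Markov chain.

**Marked sites.** Put $\delta=1/(4\tau+4)$. A site is *high* if some action has $R^a\ge1-\delta$. It is *marked* if, in addition, all other actions have $R^a\le1/2$. The exceptional action is its *mark*.

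If all later sites in the cone of $s$ are high, the continuation values of the actions at $s$ differ by at most $\tau\delta$. Since $1/2-\delta-\tau\delta=1/4$, we have:

> **(M)** If $s$ is marked and the rest of its cone is high, the agent prefers the mark by at least $1/4$.

Let $\nu$ be the law of a view conditioned on all its sites being marked.

**Resets.** Put $\ell=2\tau+1$. A walker *resets* during $[t,t+\ell]$ if all sites reachable from $X_t$ in layers $t+\tau,\dots,t+3\tau$ are marked. This event is in $\mathcal F_{t+\ell}$ and has a constant probability $p_0>0$ given $\mathcal F_t$.

Condition on $\mathcal F_t$ and a reset. The first $\tau$ moves depend only on layers before $t+2\tau$, and the remaining moves follow marks by (M). Three objects are therefore independent:

- the first $2\tau$ moves with their rewards;
- the last move, which is uniform, with its reward;
- the final view, which has law $\nu$.

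**Corrected rewards.** Resets give Doeblin's condition for the view chain, so it converges to stationarity uniformly and exponentially fast. Let $P$ be its kernel and $f$ the expected next payoff given the view. Then $\mu$ is the stationary mean of $f$, and $\chi=\sum_{j\ge0}(P^jf-\mu)$ is bounded. Write $\chi(s)$ for its value at the view of $s$, and set

$$r(s,a)=R^p(s,a)-\mu+\chi(s+a)-\chi(s).$$

On any path, the sums of $r$ and of $R^p-\mu$ differ by at most $C$. Along a walker, the sums $M_t$ of $r$ form an $\mathcal F_t$-martingale with bounded increments. For $\tau=0$ we have $\chi=0$.

Given a reset, the payoff of the last move has variance at least $\delta^2/12$ and is independent of the other terms in $M_{t+\ell}-M_t$. Hence

$$\mathbb E[(M_{t+\ell}-M_t)^2\mid\mathcal F_t]\ge p_0\delta^2/12. \tag{A1}$$

### A.2 Proof of Lemma 1

Let $L_n(\lambda)$ be the expected maximum in (2). The maximizing path depends only on the first $n+\tau$ layers. Joining two such paths by $\tau$ arbitrary steps gives

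$$L_{n+\tau+n'}\ge L_n+L_{n'}-\lambda\tau(\tau+1).$$

By Fekete's lemma, $L_n/n$ converges. The convergence is uniform on bounded intervals, because $L_n/n$ is $(\tau+1)$-Lipschitz in $\lambda$.

Consider randomized rules that choose an $n$-step path as a function of the rewards. Let $f_n(b)$ be their best expected payoff per step subject to expected cost at most $bn$, where both expectations include the rewards. This function is concave and nondecreasing with values in $[0,1]$. It thus has a supergradient in $[0,1/b]$ at $b$, and

$$f_n(b)=\min_{\lambda\ge0}\{L_n(\lambda)/n+\lambda b\},$$

with the minimum attained in $[0,1/b]$. So $f_n(b)$ converges to $\mu+\min_\lambda\{\Gamma(\lambda)+\lambda b\}$, which is continuous for $b>0$.

We have $\mathbb EV_T(bT)/T\le f_T(b)$, even with randomization. Conversely, take $b'<b$ and $n$ large. Repeat a nearly optimal rule for $f_n(b')$, with $\tau$ arbitrary steps between repetitions. The repetitions have i.i.d. costs and payoffs. By the law of large numbers, the total cost is at most $bT$ with probability tending to one, so

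$$\liminf_T\mathbb EV_T(bT)/T\ge nf_n(b')/(n+\tau).$$

Let $n\to\infty$ and then $b'\to b$. ∎

### A.3 How long routes stay apart

For two walkers starting in the same layer, let $J$ be the number of steps until they meet. Let $H$ be the number of steps until their distance is at most $2\tau$.

Before $H$ their cones are disjoint. Up to and including time $H$, they therefore evolve like an *independent pair*, in which each walker has his own environment. Write $\mathbb P_z$ for an independent pair with initial difference $z$ and independent views of law $\nu$.

**Lemma A1.** *(a) Two walkers in the same environment, at distance at most $R$ and with any initial views, satisfy $\mathbb E[J\wedge n]\le C_Rk_n$.*

*(b) For all large $n$ there is a difference $z$ with $2\tau<|z|\le C$ and $\mathbb E_z[H\wedge n]\gtrsim k_n$.*

*Proof.* Take an independent pair with difference $D_t$, and cut time into blocks of length $\ell$. A *renewal* is the end of a block in which both walkers reset. Each block has conditional probability $p_0^2$ of ending in a renewal.

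Under $\mathbb P_z$, the differences at renewals form a symmetric random walk $Y$ on the even sublattice, with exponentially decaying step tails. Every vector of length $2$ is a possible step, since a walker who has a marked view and then resets makes $\ell$ independent uniform moves.

Let $G_j(z)=\sum_{i\le j}\mathbb P_0(Y_i=z)$, and let $\psi$ be the characteristic function of a step. The local limit theorem gives $G_j(0)\asymp j/k_j$. Writing $z$ as a sum of $|z|/2$ vectors of length $2$ gives $1-\cos(z\cdot\xi)\lesssim|z|^2(1-\psi(\xi))$. Hence

$$G_j(0)-G_j(z)=\int_{[-\pi,\pi]^m}(1-\cos(z\cdot\xi))\frac{1-\psi(\xi)^{j+1}}{1-\psi(\xi)}\frac{d\xi}{(2\pi)^m}\lesssim|z|^2.$$

Also $G_j(z)\le G_j(0)\,\mathbb P_z(Y\text{ hits }0\text{ within }j\text{ steps})$. So $Y$ avoids $0$ for $j$ steps with probability $\lesssim|z|^2k_j/j$. Summing over $j\le n$ and applying Wald's identity to the renewal times gives

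$$\mathbb E_z[H\wedge n]\lesssim|z|^2k_n. \tag{A2}$$

Let $\beta_R(i)$ be the supremum of $\mathbb P(H>i)$ over all initial views and all initial distances at most $R$. The time of the first renewal and the difference at that time have exponential tails. Splitting according to whether it occurs by time $i/2$ gives, with constants depending on $R$,

$$\sum_{i<n}\beta_R(i)\le C+C\sum_ze^{-|z|/C}\,\mathbb E_z[H\wedge n]\lesssim k_n. \tag{A3}$$

(a) Suppose two walkers in the same environment are within distance $2\tau$ at time $t$, with one of them in cell $x$. With probability bounded below, all sites they can reach in a sufficiently long but bounded run of layers from $t+\tau$ on are marked toward $x$, with arbitrary marks at $x$ itself. By (M) and parity, they then meet at $x$.

If this attempt fails, they are still at bounded distance. By (A3), the wait for the next attempt, truncated at $n$, has mean $\lesssim k_n$. The number of attempts is dominated by a geometric variable, which proves (a).

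(b) Let $u_i$ be the probability that $Y$ does not return to its start within $i$ steps. The last-exit identity $\sum_{i\le j}\mathbb P_0(Y_i=0)u_{j-i}=1$, summed over $j$, gives

$$\sum_{i\le j}u_i\ge(j+1)/G_j(0)\gtrsim k_j.$$

The left side is the expected number of distinct points among $Y_0,\dots,Y_j$. Except with exponentially small probability, there are at least $n/C$ renewals by time $n$. So the set $U$ of even points within distance $2\tau$ of $\{D_0,\dots,D_n\}$ satisfies $\mathbb E_0|U|\gtrsim k_n$.

Charge each $v\in U$ to the last time $j\le n$ with $|D_j-v|\le2\tau$. At each time there are at most $C$ candidates $v$. For $j<n$, translation invariance shows that each is charged to $j$ with conditional probability at most $\beta_{2\tau+2}(n-j-1)$. By (A3),

$$k_n\lesssim1+\sum_ze^{-|z|/C}\,\mathbb E_z[H\wedge n].$$

By (A2), the terms outside a large fixed ball contribute an arbitrarily small multiple of $k_n$. Some $z$ in that ball thus has $\mathbb E_z[H\wedge n]\gtrsim k_n$, and necessarily $|z|>2\tau$. ∎

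### A.4 Proof of Theorem 2: lower bound

Fix a large $n$, take $z$ from Lemma A1(b), and write $|z|=2i$. Let $v_1,\dots,v_{2i}$ be the steps of a shortest lattice path from $0$ to $z$. From a common site, the routes $(v_1,v_3,\dots)$ and $(-v_2,-v_4,\dots)$ never meet again and end at difference $z$. Call their first actions $a'$ and $a$ respectively. Set

$$\lambda=\sqrt n\,k_n,\qquad u=2/k_n.$$

**Forks.** Suppose the agent is at some site at time $t$. Consider the following requirements on the sites reachable from it.

1. Those in layers $t+\tau,\dots,t+2\tau-1$ are marked. Let $s$ be the site reached by $\tau$ default moves followed by $\tau$ marks. It is determined by the layers before $t+2\tau$.
2. Those in layers $t+2\tau,\dots,t+3\tau+i-1$, other than $s$, are marked. Along the two routes from $s$, the marks follow the routes.
3. The site $s$ is high, its actions other than $a,a'$ have $R^a\le1/2$, and $w:=Q(s,a)-Q(s,a')$ lies in $[0,\delta/2]$.

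On this event, (M) shows that the agent reaches $s$ and takes the route starting with $a$. A nudge of cost $w$ sends him along the other route. At time $t+2\tau+i$, the two branches have difference $z$ and disjoint marked views.

Given all other sites, the event in requirement 3 gives $w$ a density bounded below on $[0,\delta/2]$. Indeed, take whichever of $a,a'$ has the smaller continuation value, and let its reward range over $[1-\delta,1-\delta/2]$. The value of the other reward needed to produce $w$ then lies in $[0,1]$.

We may therefore discard part of the event by auxiliary randomization to obtain a *fork* with two properties. Its probability given $\mathcal F_t$ is exactly $p_1u$, for a constant $p_1>0$. Given a fork, $w$ is uniform on $[0,u]$ and independent of the two views, which have law $\nu\otimes\nu$.

**Comparing the branches.** After a fork, run walkers from the ends of both branches. Let $\Delta_j$ be the nudged walker's martingale minus the default walker's, with $\Delta_0=0$. Stop at

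$$S=H\wedge n\wedge\min\{j:|\Delta_j|\ge\sqrt n\}.$$

Then $|\Delta_S|\le2\sqrt n=\lambda u$. Exchanging the walkers and reflecting space shows that $\Delta_S$ is symmetric. We claim that

$$\mathbb ES\lesssim k_n,\qquad\mathbb E\Delta_S^2\asymp k_n. \tag{A4}$$

The upper bounds follow from (A2) and bounded increments. For the lower bound, work with the independent pair and round $S$ up to a multiple of $\ell$. This changes $\mathbb E\Delta_S^2$ by at most $C$, so (A1) gives $\mathbb ES\lesssim1+\mathbb E\Delta_S^2$. Therefore

$$k_n\lesssim\mathbb E_z[H\wedge n]\le\mathbb ES+n\,\mathbb P(|\Delta_S|\ge\sqrt n)\lesssim1+\mathbb E\Delta_S^2.$$

**The design.** Build a path in rounds. A round without a fork consists of $2\tau+i$ default steps. A round with a fork lasts $S$ steps longer, and uses the nudged branch exactly when $\lambda w\le\Delta_S$. Rounds have bounded length and end at stopping times.

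Condition on the past. The corrected reward of the default branch has mean zero, and that of the nudged branch exceeds it by at least $\Delta_S-C$. By (A4), the round has

$$\text{expected corrected reward}\ \ge\ \frac{p_1}{\lambda}\,\mathbb E[(\Delta_S-C)(\Delta_S)_+]\ \gtrsim\ \frac{k_n}{\lambda}=\frac1{\sqrt n},$$

$$\text{expected cost}\ =\ \frac{p_1}{2\lambda^2}\,\mathbb E(\Delta_S)_+^2\ \lesssim\ \frac1{nk_n}.$$

Its expected length is between $1$ and $2\tau+i+p_1u\,\mathbb ES\le C$. The strong law for bounded martingale differences gives $g(C/(nk_n))\gtrsim n^{-1/2}$. Since $g$ is monotone, the lower bounds follow.

The same path can be induced by reward modification at the same cost. At each fork that is used, add $w$ to $R^a(s,a')$. The only earlier decisions that see this bonus are the preceding $\tau$. By (M) they have margin at least $1/4>w$, so they do not change. ∎

### A.5 Proof of Theorem 2: upper bound

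Choose uniformly an ordered pair of sites reachable from a fixed site in exactly $\tau+1$ steps. If $\tau=0$, require them to be distinct. Write $\bar{\mathbb P},\bar{\mathbb E}$ for walkers started from this pair in one environment.

For $\theta\in(0,1]$, let $q$ be the supremum over views of $\mathbb E[e^{\theta r(s,\pi(s))}\mid\text{view}]$. Then $1\le q\le1+C\theta^2$, and $q=1+\sigma^2\theta^2/2+O(\theta^3)$ if $\tau=0$.

**Lemma A2.** *There is a constant $C_*$, equal to $K$ if $\tau=0$, with the following property. For all $\theta,\varepsilon\in(0,1]$, $\lambda>0$ and integers $L\ge1$, some $\eta\in[0,1]$ satisfies*

$$\eta\le\frac{C_*e^{\varepsilon+C\theta}}{\theta\lambda}\Big[(\tau+\bar{\mathbb E}[J\wedge L])\,\eta+\bar{\mathbb P}(J>L)+\frac{C\theta^2}{\varepsilon^2}(1+\bar{\mathbb E}[J\wedge L])\Big] \tag{A5}$$

*and, provided $\eta':=K^\tau e^{C\theta}\eta<1$,*

$$\theta\,\Gamma(\lambda)\le\ln q-\ln(1-\eta'). \tag{A6}$$

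*Proof.* Let $h_n(s)$ be the largest sum of $r-\lambda c$ over $n$-step paths from $s$ that use no nudge in their last $n_0=L+2\tau+1$ steps. The restriction changes the maximum by a bounded amount, so $\mathbb Eh_n/n\to\Gamma(\lambda)$. Put $Z_n(s)=e^{\theta h_n(s)}$ and $\bar Z_n=\mathbb EZ_n(s)$. Appending a default step to an optimal path and using Jensen's inequality shows that $\bar Z_n$ is nondecreasing.

Define

$$\zeta_n(s)=Z_n(s)-e^{\theta r(s,\pi(s))}Z_{n-1}(s+\pi(s))\ge0,\qquad\eta=\sup_n\mathbb E\zeta_n(s)/\bar Z_n.$$

Thus $\zeta_n$ measures the value of nudging at $s$, and it vanishes for $n\le n_0$. Along a walker, for any $S\le n$,

$$Z_n(X_0)=e^{\theta M_S}Z_{n-S}(X_S)+\sum_{j<S}e^{\theta M_j}\zeta_{n-j}(X_j). \tag{A7}$$

Given $\mathcal F_{j-\tau}$, there are at most $K^\tau$ possibilities for $X_j$, and the fields $Z_i,\zeta_i$ on layer $j$ are independent of $\mathcal F_{j-\tau}$. Hence

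$$\mathbb E[Z_i(X_j)\mid\mathcal F_{j-\tau}]\le K^\tau\bar Z_i,\qquad\mathbb E[\zeta_i(X_j)\mid\mathcal F_{j-\tau}]\le K^\tau\eta\bar Z_i. \tag{A8}$$

For $x,y>0$, let $\Phi(x,y)=\int_0^\infty(e^{-v}x-y)_+\,dv$. It is nondecreasing and 1-Lipschitz in $x$, and nonincreasing in $y$. It also satisfies

$$\Phi(x,y)\le x\min\{1,\tfrac12\ln^2(x/y)\}. \tag{A9}$$

*Step 1: integrate over the cost of a nudge.* Let $n>n_0$ and $i=n-\tau-1$. Let $w$ be the least cost of a nondefault action at $s$. If $\zeta_n(s)>0$, an optimal path starts with a nudge. So

$$\zeta_n(s)\le\sum_{s_1,s_2}\big(e^{C\theta-\theta\lambda w}Z_i(s_2)-e^{-C\theta}Z_i(s_1)\big)_+,$$

where $s_1,s_2$ range over the sites reachable in exactly $\tau+1$ steps. The variable $w$ is independent of these values of $Z_i$. Its density is at most $K^2$, since each difference $Q(s,a)-Q(s,a')$ has density at most $1$. Integrating over $w$ gives

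$$\mathbb E\zeta_n(s)\le\frac{C_1}{\theta\lambda}\,\bar{\mathbb E}\,\Phi\big(e^{C\theta}Z_i(s_2),e^{-C\theta}Z_i(s_1)\big). \tag{A10}$$

If $\tau=0$, we instead take $s_1=s+\pi(s)$ and sum over $s_2=s+a'$ with $a'\ne\pi(s)$, using the cost of each $a'$. For $a\ne a'$,

$$\mathbb P(\pi(s)=a,\ c(s,a')\in dv)=\Big(\int_v^1y^{K-2}dy\Big)dv\le\frac{dv}{K-1}.$$

There are $K(K-1)$ ordered pairs, so (A10) holds with $C_1=K$.

*Step 2: follow the two routes.* Run walkers $X,X'$ from $s_1,s_2$, with martingales $M,M'$ and time reset to zero. Put

$$S_0=J\wedge L\wedge\min\{j:\theta\max(|M_j|,|M'_j|)\ge\varepsilon\},\qquad S=S_0+\tau\le i.$$

The delay ensures that $\{S>j\}$ and $\{S=j\}$ lie in $\mathcal F_{j-\tau}$, so (A8) applies. Up to time $S$, both $\theta|M_j|$ and $\theta|M'_j|$ are at most $\varepsilon+C\theta$.

Expand both arguments of $\Phi$ by (A7). Drop the sum from the second argument, which can only increase $\Phi$. By the Lipschitz property and (A8), removing the sum from the first argument lowers the expectation by at most

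$$K^\tau e^{\varepsilon+C\theta}\,\eta\,\bar Z_i\,\mathbb ES.$$

By (A9), what remains is at most $e^{\varepsilon+C\theta}Z_{i-S}(X'_S)\,W$, where

$$W=\mathbf 1\{J>S_0\}+C\theta^2\big(1+M_{S_0}^2+(M'_{S_0})^2\big).$$

Here we used that on $\{J=S_0\}$ we have $X_S=X'_S$ and $M'_S-M_S=M'_{S_0}-M_{S_0}$.

The variable $W$ is $\mathcal F_{S_0}$-measurable. By (A8), the remainder has expectation at most $K^\tau e^{\varepsilon+C\theta}\bar Z_i\,\mathbb EW$. Both stopped martingales have second moment at most $C\,\mathbb E[J\wedge L]$, so Chebyshev's inequality gives

$$\mathbb EW\le\mathbb P(J>L)+C\theta^2\varepsilon^{-2}(1+\mathbb E[J\wedge L]).$$

Substitute in (A10) and use $\bar Z_i\le\bar Z_n$. This proves (A5) with $C_*=C_1K^\tau$.

*Step 3: bound the growth rate.* Take $S=n$ in (A7). By (A8) and $M_j\le M_{(j-\tau)_+}+C$,

$$\bar Z_n\le q^n+\eta'\sum_{j<n}q^j\bar Z_{n-j}.$$

Induction gives $\bar Z_n\le(q/(1-\eta'))^n$. Since $\theta\,\mathbb Eh_n\le\ln\bar Z_n$, (A6) follows. ∎

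To finish Theorem 2, take $L=n$, $\theta=n^{-1/2}$, $\varepsilon=1$ and $\lambda=C'\sqrt n\,k_n$. By Lemma A1(a), $\bar{\mathbb E}[J\wedge n]\lesssim k_n$, and hence $\bar{\mathbb P}(J>n)\lesssim k_n/n$. Thus (A5) gives

$$\eta\le(C/C')(\eta+1/n).$$

For a large constant $C'$ we get $\eta\le1/n$, and (A6) gives $\Gamma(\lambda)\lesssim n^{-1/2}$. Lemma 1 now yields the upper bound in (3).

Finally, suppose a reward modification induces action $a$ at a site $s$ in layer $t$. Then $c(s,a)$ is at most twice the $\ell_1$ norm of the modification on layers $t,\dots,t+\tau$. The induced path can therefore be obtained by nudges for at most $2(\tau+1)$ times the cost. The upper bounds carry over. ∎

### A.6 Proof of Theorem 3

Let $\tau=0$ and $m\ge2$. Walkers are now simple random walks, independent until they meet. By symmetry among the actions, the rewards they collect are independent of their moves.

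Put $\kappa_j=\bar{\mathbb P}(J>j)$. Two independent walks from one site take different first steps with probability $1-1/K$. So $(1-1/K)\kappa_j$ is the probability that simple random walk does not return within $2j+2$ steps. This tends to $\rho_m$ for $m\ge3$, and is asymptotic to $\pi/\ln j$ for $m=2$ [Dvoretzky and Erdős, 1951].

Write $\kappa=\kappa_{\lfloor\lambda^{2/3}\rfloor}$. We prove that, as $\lambda\to\infty$,

$$\Gamma(\lambda)\sim\tfrac34\big(4K\kappa\sigma^4/\lambda\big)^{1/3}. \tag{A11}$$

The minimum in Lemma 1 is then attained at $\lambda=b^{-3/4+o(1)}$ and equals $(2+o(1))\sigma(K\kappa b)^{1/4}$. There, $\kappa\sim8\pi/(3\ln(1/b))$ for $m=2$ and $\kappa\to K\rho_m/(K-1)$ for $m\ge3$. This gives the theorem.

**Upper bound.** Apply Lemma A2 with $\varepsilon$ fixed and

$$\theta=\big(4K\kappa/(\sigma^2\lambda)\big)^{1/3},\qquad L=\lfloor\theta^{-2}/\ln(1/\theta)\rfloor.$$

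Then $\kappa_L\sim\kappa$, $\bar{\mathbb E}[J\wedge L]\sim L\kappa$, $\theta^2L\to0$, and $K\kappa/(\theta\lambda)=\sigma^2\theta^2/4$. So (A5) gives $\eta\le(e^\varepsilon+o(1))\sigma^2\theta^2/4$. By (A6),

$$\Gamma(\lambda)\le\big(\tfrac12+\tfrac14e^\varepsilon+o(1)\big)\sigma^2\theta.$$

Let $\varepsilon\to0$.

**Lower bound.** We use the Hammersley–Kingman–Biggins theorem in the following form [Biggins, 1976]. Suppose each particle of a branching random walk has one or two children, and two with positive probability. Suppose $\Lambda(\theta)=\mathbb E\sum_{\text{children}}e^{\theta\cdot\text{displacement}}$ is finite for all real $\theta$. Then the maximum position in generation $k$, divided by $k$, converges almost surely to

$$v=\inf_{\theta>0}\theta^{-1}\ln\Lambda(\theta).$$

*One generation.* Fix $\alpha\in(0,1/2)$ and $y>0$. Let $A_n=\sum_{j<n}\kappa_j\sim n\kappa_n$. Call a site *cheap* if its second-best action costs at most $u$, where $u$ is chosen to give this event probability $\alpha/A_n$. The probability equals $1-(1-u)^K$, so $u\sim\alpha/(Kn\kappa_n)$. Choose $n=n(\lambda)$ so that $\lambda u\sim y\sigma\sqrt n$. Then $\kappa_n\sim\kappa$ and

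$$n^{3/2}\sim\alpha\lambda/(y\sigma K\kappa). \tag{A12}$$

Follow the default path from a site for $n$ steps. Each cheap site on it starts a *detour*, which takes the second-best action there and default actions afterwards. A detour *survives* if it is apart from the default path at time $n$. The number $N$ of survivors has mean $\alpha$.

For $j<j'$, the event that a detour starts at $j$ and is still apart at $j'$ depends on the layers before $j'$. It is independent of the event that a surviving detour starts at $j'$. Hence

$$\mathbb E[N(N-1)]\le2(\alpha/A_n)^2\sum_{j<j'<n}\kappa_{j'-j-1}\,\kappa_{n-j'-1}\le2\alpha^2.$$

The *children* of the starting site are the end of the default path and, if $N=1$, the end of the surviving detour. The *score* of a path is its sum of $r-\lambda c$, divided by $\sigma\sqrt n$.

The default score converges in law to a standard normal. Given its starting time and its survival, the score of a detour converges to a standard normal minus an independent uniform variable on $[0,y]$. This convergence is uniform in the starting time. Exponential moments also converge, because rewards are bounded and independent of moves.

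Pass to any subsequence along which the joint law of the number of children and their scores converges. The limit defines a branching random walk, with two children with probability at least $\alpha-2\alpha^2$. For $\theta\le1$, Hölder's inequality shows that discarding the detours on $\{N\ge2\}$ lowers the exponential moment by at most $(2\alpha^2)^{3/4}(C\alpha)^{1/4}$. Thus

$$\Lambda(\theta)\ge e^{\theta^2/2}\Big[1+\Big(\alpha\frac{1-e^{-\theta y}}{\theta y}-C\alpha^{7/4}\Big)_+\Big]\qquad(0<\theta\le1). \tag{A13}$$

Also $\Lambda(\theta)\ge e^{\theta^2/2}$ for every $\theta$.

*Many generations.* Iterate the construction, and let $U_k(s)$ be the best total score over $k$ generations from $s$. We claim that, for fixed $k$, it converges in law to the maximum of the limiting branching random walk in generation $k$.

The field $U_k$ on layer $n$ is independent of the first generation. By induction, it suffices to couple its values at two siblings with independent copies, with failure probability tending to zero. Constants in this argument may depend on $k$ and on $\varepsilon$ below.

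Let $\xi_t$ be the set of sites reachable from $s$ in $t$ steps using at most one cheap nudge per generation. It is determined by the rewards on $\xi_0,\dots,\xi_{t-1}$, and the rewards on these sets up to time $kn$ determine $U_k(s)$. For $t\le(k+1)n$ we have $\mathbb E|\xi_t|\le(1+\alpha)^{k+1}$.

Grow two such sets in independent environments, from sites at difference $z$. Let $I(z)$ be the probability that they intersect by time $kn$. Revealing the rewards layer by layer couples them with two sets in a single environment until their first intersection.

From the first common site, the two default paths are independent simple random walks that stay in their respective sets. Their expected number of meetings in the next $n$ steps is $\asymp n/k_n$. Summing expected intersections over $z$ gives

$$\frac n{k_n}\sum_zI(z)\lesssim\sum_{t\le(k+1)n}(\mathbb E|\xi_t|)^2\lesssim n.$$

So $\sum_zI(z)\lesssim k_n$.

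A surviving detour starts after time $(1-\varepsilon)n$ with probability at most $\alpha\varepsilon+o(1)$. An earlier detour must first stay apart for $\lfloor\varepsilon n/2\rfloor$ steps, which has probability $\lesssim\kappa_n$. At least $\varepsilon n/3$ steps then remain, so it ends at any prescribed nonzero difference with conditional probability $\lesssim n^{-m/2}$. Sum over starting times, using $n\kappa_n\sim A_n$. The coupling fails with probability at most

$$\alpha\varepsilon+o(1)+Cn^{-m/2}k_n.$$

The last term vanishes because $m\ge2$. Since $\varepsilon$ is arbitrary, the claim follows.

*The speed.* For $\tau=0$, superadditivity gives $\Gamma(\lambda)\ge\sigma\sqrt n\,\mathbb EU_k/(kn)$. The variable $U_k$ is at least the default score, which has mean zero and variance $k$. This controls the negative parts in Fatou's lemma, first as $\lambda\to\infty$ and then as $k\to\infty$. Along our subsequence we obtain $\liminf\sqrt n\,\Gamma(\lambda)/\sigma\ge v$. The lower bound on $v$ from (A13) is the same for every subsequence.

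Now put $y=Y/\sqrt\alpha$ and substitute $\theta=\sqrt\alpha\,x$ in (A13). For fixed $Y$,

$$\liminf_{\alpha\to0}\frac v{\sqrt\alpha}\ge\inf_{x>0}\Big\{\frac x2+\frac{1-e^{-xY}}{Yx^2}\Big\}.$$

Indeed, large $x$ is handled by the term $x/2$, and for bounded $x$ the relative error in the second term tends to zero uniformly. As $Y\to\infty$, the right side is asymptotic to $\frac34(4/Y)^{1/3}$. By (A12),

$$n^{-1/2}\sim\alpha^{-1/2}(Y\sigma K\kappa/\lambda)^{1/3}.$$

Letting $\lambda\to\infty$, then $\alpha\to0$, then $Y\to\infty$ proves the lower bound in (A11). ∎

### A.7 Proof of Theorem 4

The proof of Lemma 1 applies with policies in place of paths. The average cost of the repeated rule converges in $L^1$, so its conditional expectation given the rewards does too. It therefore suffices to show that $\Gamma(\lambda)\asymp1/\lambda$ for large $\lambda$.

Let $h_n(s)$ be the optimal $n$-step sum of $r-\lambda c$, in expectation over slips. Let $\bar h$ be the average of $h_{n-1}(s+a)$ over the actions. Bellman's equation is

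$$h_n(s)=\bar h+\max_a\{r(s,a)-\lambda c(s,a)+(1-p)(h_{n-1}(s+a)-\bar h)\}.$$

**Lower bound.** Use two steps, with a possible nudge only at the first. Fix a small constant $\varepsilon>0$. With probability $\gtrsim1/\lambda$, the second-best action at the first site has all three of the following properties:

- It costs at most $\varepsilon/\lambda$.
- It lowers the immediate payoff by at most $\varepsilon$.
- It raises the expected default payoff of the second step by at least $3\varepsilon$.

The last property has constant probability because $p<1$ and $\sigma>0$. Nudging exactly on this event gives $\mathbb Eh_2\gtrsim1/\lambda$. By superadditivity, $\Gamma(\lambda)\gtrsim1/\lambda$.

**Upper bound.** Put $y_a=\theta(h_{n-1}(s+a)-\bar h)$, so that $\sum_ay_a=0$. Let $F(y)=K^{-1}\sum_ae^{y_a}$. Condition on the later layers, integrate over costs as in Step 1 of Lemma A2, and apply (A9). For $\theta\le1$, this gives

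$$\mathbb E[e^{\theta h_n(s)}\mid\text{later layers}]\le e^{\theta\bar h}F((1-p)y)\Big[1+C\theta^2+\frac C{\theta\lambda}(\theta^2+|y|^2)\Big]. \tag{A14}$$

There is a constant $c_p>0$ such that, whenever $\sum_ay_a=0$,

$$F(y)\ge(1+c_p|y|^2)\,F((1-p)y).$$

Near zero this follows from Taylor expansion. For large $|y|$ it follows from $F(y)/F((1-p)y)\ge e^{p\max_ay_a}/K$ and $\max_ay_a\gtrsim|y|$. In between it follows from strict convexity and compactness.

Take $\theta=C'/\lambda$ with $C'$ a large constant. The right side of (A14) is then at most

$$(1+C\theta^2)e^{\theta\bar h}F(y)=(1+C\theta^2)\frac1K\sum_ae^{\theta h_{n-1}(s+a)}.$$

Hence $\mathbb Ee^{\theta h_n}\le(1+C\theta^2)^n$, and Jensen's inequality gives $\Gamma(\lambda)\le C\theta\lesssim1/\lambda$. Minimizing $\Gamma(\lambda)+\lambda b$ yields $g(b)\asymp\sqrt b$. ∎
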